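# A THRESHOLD FOR DEFICIT CREATION IN THE RELAXATION METHOD FOR MINIMUM COST NETWORK FLOW PROBLEMS

Claude

*Autonomous unpublished manuscript*

Unlike the classical primal-dual steps, the ascent step of Bertsekas' relaxation method may create new deficit at the nodes whose prices it changes. We ask how much deficit a step can be allowed to create per unit of dual improvement. Suppose that prices start at zero and move in one direction only, and that an ascent direction is accepted only if its slope exceeds θ times the deficit it creates, where 0 < θ ≤ 1. For integer data we bound the number of price changes by a polynomial in the size of the graph, the largest absolute cost and 1/θ, whatever the capacities and the order of the steps. The original method is the case θ = 0. With breadth-first scanning and a suitable cyclic order of the nodes, it makes at least U − O(log U) ascent steps on networks with O(log U) nodes, costs in {−1, 0, 1} and largest capacity U. Under these rules its trajectory is PSPACE-hard to predict. The same networks show that the dependence of our bound on θ is optimal up to logarithmic factors.

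*Key words:* Primal-Dual, Relaxation, Dual Ascent, Network Flow, Complexity.

## 1. Introduction

Let a directed graph have $n\ge2$ nodes and $m\ge2$ arcs, and let each arc $(i,j)$ have an integer cost $a_{ij}$ and integer bounds $l_{ij}\le c_{ij}$. We are concerned with the problem

$$\text{minimize}\quad \sum_{(i,j)}a_{ij}f_{ij}\tag{MCF}$$

$$\text{subject to}\quad g_i=0\ \text{ for all nodes } i,\qquad l_{ij}\le f_{ij}\le c_{ij}\ \text{ for all arcs }(i,j).$$

Here $g_i=\sum_j f_{ji}-\sum_j f_{ij}$ is the *surplus* of node $i$, and $-g_i$ is its *deficit*. The problem is assumed feasible. We denote by $A$ and $U$ the least positive integers with $|a_{ij}|\le A$ and $c_{ij}-l_{ij}\le U$ for all arcs.

Bertsekas [3] measures the progress of a primal-dual algorithm by two quantities, the total absolute deficit and the dual value. His adjustment steps never increase the first. His ascent step procedure accepts the first direction of dual ascent that it meets, and a four node example in [3] shows that it may increase the total absolute deficit. This freedom separates the relaxation method [3, 4] from the out-of-kilter method. Our purpose is to find the rate at which one measure of progress can safely be traded for the other.

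To our knowledge, the best available bound on the number of ascent steps is $mAU$, which holds because each step gains at least one unit (see [1, Section 9.10]). It seems not to be known whether the capacities belong in this bound. The exponential examples of Zadeh [16] for the classical primal-dual method use large costs, and must do so, since that method changes prices at most $n^2A$ times. Other dual methods obtain good bounds by optimizing over the ascent directions [10, 13]. Ascending auctions obtain them by using only sets in excess demand, so that prices never pass the least optimal price vector [2, 11]. The relaxation method takes neither precaution.

In Section 2 we consider algorithms that only raise prices, and in which the slope of each step is at least $\theta>0$ times the deficit left in the raised set. Prices may pass their optimal values, but we show that the deficit carried beyond those values decays exponentially with the distance. From zero prices there are $O(n^2A\theta^{-1}\log(mAU/\theta))$ price changes, and a second bound does not involve $U$ at all. In Section 3 we bring the one-sided relaxation method into this class by changing a single test.

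In Section 4 we show that no such bound holds for $\theta=0$. With cyclic node selection and breadth-first scanning, the original method can simulate the iteration of an arbitrary Boolean circuit on a network with costs in $\{-1,0,1\}$. Its worst case is therefore exponential even when there are no costs left to scale. These results concern the behavior of the relaxation method, and do not compete with the asymptotically fastest algorithms for (MCF), such as [5].

## 2. A class of price raising algorithms

Given a price vector $p$, the *tension* of arc $(i,j)$ is $\tau_{ij}=p_i-p_j-a_{ij}$. The arc is *inactive*, *balanced* or *active* according as its tension is negative, zero or positive. A pair $(f,p)$ satisfies *complementary slackness* (CS for short) if $l\le f\le c$, inactive arcs are at their lower bounds, and active arcs are at their upper bounds.

For a node set $S$, let $e_S$ be its indicator vector and put

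$$g(S)=\sum_{i\in S}g_i,\qquad g^+(S)=\sum_{i\in S}\max\{g_i,0\},\qquad g^-(S)=\sum_{i\in S}\max\{-g_i,0\}.$$

The dual functional is

$$q(p)=\sum_{(i,j)}\ \min_{l_{ij}\le f_{ij}\le c_{ij}}(-\tau_{ij}f_{ij}).$$

We use two standard properties of $q$. If $(f,p)$ satisfies CS and $f$ has surplus vector $g$, then

$$q(p')\le q(p)+\sum_i g_i(p'_i-p_i)\quad\text{for all }p',\tag{1}$$

with equality if $(f,p')$ also satisfies CS. Since $q$ is a sum of concave functions of price differences, it is also supermodular:

$$q(p\vee p')+q(p\wedge p')\ge q(p)+q(p'),\tag{2}$$

where $\vee$ and $\wedge$ denote the componentwise maximum and minimum.

**Definition 1.** Let $(f,p)$ and $(\bar f,\bar p)$ be integer pairs satisfying CS, with surplus vectors $g$ and $\bar g$. The passage from the first to the second is a *flow step* if $\bar p=p$ and $g_i\ge0$ implies $\bar g_i\ge0$ for all $i$. It is a *θ-step* if $\bar p=p+\delta e_S$ for a positive integer $\delta$ and a node set $S$, and:

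(a) $S$ contains a node with $g_i>0$ and is connected by arcs that are balanced under $p$, orientations being ignored.

(b) $(\bar f,p)$ satisfies CS.

(c) $g_i\ge0$ implies $\bar g_i\ge0$ for all $i\notin S$.

(d) $\bar g(S)\ge\theta\,\bar g^-(S)$.

By (b) and (1), $\bar g(S)$ is the slope of $q$ along the step. Thus *condition (d) charges $\theta$ units of slope for each unit of deficit left in $S$.*

For the rest of this section, fix $0<\theta\le1$ and a finite sequence of flow steps and θ-steps, in any order, that starts with $p=0$. Another integer starting vector $p^0$ is covered by replacing $a_{ij}$ with $a_{ij}+p^0_j-p^0_i$ and changing $A$ accordingly.

Let $f^*$ be an optimal flow. Shortest path distances in its residual graph give an integer vector $p^*$ such that $(f^*,p^*)$ satisfies CS and $0\le p^*_i\le(n-1)A$ for all $i$. We call $x_i=p_i-p_i^*$ the *height* of node $i$. Initially all heights lie in $[-(n-1)A,0]$. By (a), the prices within a raised set differ by at most $(n-1)A$. Hence *the heights within a raised set differ by at most*

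$$L=2(n-1)A.$$

Divide each θ-step into $\delta$ *moves*, each of which raises the prices in $S$ by one. A move is described by a triple $(p,S,g)$, where $p$ is the price vector before the move and $g$ is the surplus vector of the new flow $\bar f$ of the step. This flow satisfies CS at both ends of the step, and hence at both ends of the move. The *slope* of the move therefore satisfies

$$q(p+e_S)-q(p)=g(S)\ge\theta g^-(S)\ge0.\tag{3}$$

For an integer $\lambda$, let $S_\lambda$ consist of the nodes of $S$ whose height before the move is at least $\lambda$, and define

$$G^+(\lambda)=\sum_{\text{moves}}g^+(S_\lambda),\qquad G^-(\lambda)=\sum_{\text{moves}}g^-(S_\lambda).$$

Our basic estimate is obtained by truncating the prices at successive levels. The device is borrowed from the method of De Giorgi and Stampacchia for elliptic equations [14].

**Proposition 1.** *For every integer $\lambda\ge0$,*

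$$(1+\theta)\,G^-(\lambda+L)\le G^+(\lambda)\le G^-(\lambda).\tag{4}$$

**Proof.** A move that contributes to $G^-(\lambda+L)$ raises a node of height at least $\lambda+L$, so it has $S_\lambda=S$. By (3), it satisfies $g^+(S)\ge(1+\theta)g^-(S)$. Summation over these moves gives the first inequality.

For the second, let $\pi_i=p_i^*+\lambda$ for all $i$. Then $\pi$ maximizes $q$. Consider a move $(p,S,g)$, and write $p'=p+e_S$ and $T=S_\lambda$. We have $p_i\ge\pi_i$ on $T$ and, by integrality, $p'_i\le\pi_i$ on $S\setminus T$. Hence

$$p'\vee(p\vee\pi)=p'\vee\pi,\qquad p'\wedge(p\vee\pi)=p'-e_T.$$

Applying (2), and then (1) at $p'$, we obtain

$$q(p'\vee\pi)-q(p\vee\pi)\ \ge\ q(p')-q(p'-e_T)\ \ge\ g(T).$$

We add these inequalities over all moves. The left sides telescope, and $0\vee\pi=\pi$. If $\hat p$ is the last price vector, it follows that

$$G^+(\lambda)-G^-(\lambda)\le q(\hat p\vee\pi)-q(\pi)\le0.\qquad\square$$

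**Proposition 2.** *If $G^-(H)=0$ for an integer $H\ge0$, then the sequence contains at most $n(H+nA)$ θ-steps.*

**Proof.** We first show that, in every pair of the sequence, a node with negative surplus has height at most $H$. This is clear if its price has never been raised. Otherwise consider the last step that raised it. By Definition 1 its surplus cannot have turned negative after that step, so it was negative in the last move of the step. Since $G^-(H)=0$, its height before that move was at most $H-1$.

Now let $g_i>0$ in a pair $(f,p)$ of the sequence, and put $Z=\{k\mid x_k\ge x_i\}$. An arc leaving $Z$ has larger tension under $p$ than under $p^*$, so by CS it carries at least as much flow under $f$ as under $f^*$. The reverse holds for an arc entering $Z$. Thus $g(Z)\le0$, and $Z$ contains a node with negative surplus. It follows that $x_i\le H$.

By (a), every θ-step therefore raises a node whose height lies in $[-(n-1)A,H]$. This can happen to a given node at most $H+(n-1)A+1\le H+nA$ times. □

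If no step leaves any deficit in its set, we may take $H=0$ and recover the classical bound $n^2A$. For the general case we need a lemma of Goemans, published by Radzik [12]:

*If $v\in\mathbb R^d$ is nonnegative and $u^1,\dots,u^k\in\{-1,0,1\}^d$ satisfy $0<u^{j+1}\cdot v\le\frac12u^j\cdot v$ for $j=1,\dots,k-1$, then $k=O(d\log d)$.*

**Proposition 3.** *Let $0<\theta\le1$. In any sequence of flow steps and θ-steps starting with $p=0$, the number of θ-steps is*

$$O\!\left(\frac{n^2A}{\theta}\,\min\left\{\log\frac{mAU}{\theta},\ \ m\log m\,\log\frac{nA}{\theta}\right\}\right).\tag{5}$$

**Proof.** It suffices to treat finite sequences. Put $\beta_j=G^-(jL)$. These are nonnegative integers, and (4) gives

$$\beta_{j+1}\le\beta_j/(1+\theta),\qquad j\ge0.\tag{6}$$

By Proposition 2, if $\beta_j=0$ then there are $O((j+1)n^2A)$ θ-steps.

From (3) we have $\theta\beta_0\le q(p^*)-q(0)\le mAU$. Thus $\beta_j=0$ as soon as $(1+\theta)^j>mAU/\theta$, which proves the first bound in (5).

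For the second, let $\sigma_j$ be the largest slope of a move with $S_{jL}=S$, and let $\sigma_j=0$ if there is no such move. By (4),

$$\sigma_j\le G^+(jL)\le\beta_j.\tag{7}$$

A node leaves each height at most once. Hence $\beta_{j+1}-\beta_{j+2}$ is a sum of at most $nL$ terms $\max\{-g_i,0\}$. Each term comes from a move with $S_{jL}=S$, so by (3) it is at most $\sigma_j/\theta$. Also $\beta_{j+1}-\beta_{j+2}\ge\theta\beta_{j+1}/2$ by (6). Therefore

$$\beta_{j+1}\le2nL\theta^{-2}\sigma_j.\tag{8}$$

Let $J=1+\lceil\log_{1+\theta}(4nL\theta^{-2})\rceil$. Relations (6)–(8) give $\sigma_{j+J}\le\sigma_j/2$.

An arc entering or leaving $S$ is unbalanced at one end of a move at least, so its flow is at a bound. Every slope $g(S)$ is therefore a combination of the $2m$ numbers $|l_{ij}|,|c_{ij}|$ with coefficients in $\{-1,0,1\}$. By the lemma, only $O(m\log m)$ of the numbers $\sigma_0,\sigma_J,\sigma_{2J},\dots$ are positive. So $\sigma_j=0$ for some $j=O(Jm\log m)$, and then $\beta_{j+1}=0$ by (8). Since $J=O(\theta^{-1}\log(nA/\theta))$, the second bound follows. □

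## 3. Implementation of θ-steps

The procedures of [3] start at nodes with positive deficit and lower prices. We describe their mirror images, which start at nodes with positive surplus and raise prices. Reversing all arcs and negating all prices turns either version into the other.

Let $(f,p)$ be an integer pair satisfying CS, and let $\rho(k,j)$ be the amount that node $k$ can send to node $j$ across balanced arcs. A balanced arc $(k,j)$ contributes $c_{kj}-f_{kj}$ to this amount, and a balanced arc $(j,k)$ contributes $f_{jk}-l_{jk}$. The pairs $(k,j)$ with $\rho(k,j)>0$ are the edges of the *admissible graph*. For a node set $S$ define

$$\bar g_k=g_k-\sum_{j\notin S}\rho(k,j)\quad(k\in S),\qquad C(S)=\bar g(S),\qquad D(S)=\bar g^-(S).$$

The number $C(S)$ is the directional derivative of $q$ along $e_S$.

**Ascent step procedure with threshold θ ≥ 0**

*Step 0:* Label a node $i$ with $g_i>0$, and let $S$ be empty.

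*Step 1 (Scanning):* Add to $S$ a labeled node $k\notin S$. Label from $k$ every unlabeled node $j$ with $\rho(k,j)>0$.

*Step 2:* If

$$C(S)>\theta D(S),\tag{9}$$

go to step 4. Otherwise go to step 3 if some labeled node $j$ has $g_j<0$, and to step 1 if none has.

*Step 3 (Flow augmentation):* Along the path of labels from $i$ to $j$, send the minimum of $g_i$, $-g_j$ and the values of $\rho$ on the path. Stop.

*Step 4 (Ascent step):* Send $\rho(k,j)$ units from each $k\in S$ to each $j\notin S$. Raise the prices in $S$ by the smallest absolute tension $\delta$ of an inactive arc leaving $S$ or an active arc entering $S$. Stop.

If all labeled nodes have been scanned, then $D(S)=0$ and $C(S)=g(S)>0$, so (9) holds. The increment $\delta$ exists because $C(S)>0$ and (MCF) is feasible. The procedure is thus well defined, and *for $\theta=0$ it is the procedure of* [3].

When no labeled node has negative surplus, step 4 increases the total absolute deficit by exactly $2D(S)$. Adding $k$ to $S$ affects $\bar g$ only at $k$ and its neighbors, so maintaining $D(S)$ takes the same order of work as scanning.

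Two shorter procedures of [3] also apply at a node $i$ with $g_i>0$. The *single node FAS* (flow adjustment step) augments along admissible edges from $i$ to neighbors with negative surplus. The *single node PAS* (price adjustment step) carries out step 4 with $S=\{i\}$ for as long as $g_i>0$ and $C(\{i\})\ge0$. (If no arc limits the increment, we take $\delta=1$.)

An iteration of the *relaxation method with threshold θ* selects a node and carries out a single node PAS or FAS there if one is possible. Otherwise it applies the procedure above. The method is *one-sided* if it selects only nodes with positive surplus. It is *two-sided* if it also selects nodes with negative surplus and applies the mirror image procedures to them. Scanning is *breadth-first* if nodes enter $S$ in order of nondecreasing distance from $i$ in the admissible graph, with ties broken arbitrarily. The usual first-in first-out rule is of this kind.

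**Proposition 4.** *Let $0<\theta\le1$. Started with $p=0$, the one-sided relaxation method with threshold θ makes a number of price changes bounded by (5), for any order of selection and scanning. With breadth-first scanning it solves (MCF) in a number of arithmetic operations polynomial in $n$, $m$, $A$ and $1/\theta$.*

**Proof.** Augmentations are flow steps. Step 4 changes only the flows of balanced arcs, decreases no surplus outside $S$, and preserves CS. Its set $S$ contains $i$ and is connected by balanced arcs, so by (9) it is a θ-step. Each price change of a single node PAS is a θ-step with $\bar g^-(S)=0$. Proposition 3 gives the first assertion.

The second follows by the argument of Edmonds and Karp [7]. Between price changes, the set of nodes with negative surplus does not grow, and each augmentation follows a shortest admissible path to that set. Distances to the set therefore never decrease, and each edge is saturated $O(n)$ times. An augmentation that saturates no edge reduces a surplus to zero, which happens at most $n$ times. So there are $O(nm)$ augmentations between price changes. Each augmentation or price change takes $O(n+m)$ operations. □

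The multiple node PAS of [3] leaves no deficit in its set, so it may be mixed in without affecting (5). Tardos [15] reduces (MCF), in strongly polynomial time, to at most $m$ problems of the same form with integer costs bounded by a polynomial in $n$ and $m$. Solving these by Proposition 4 gives a strongly polynomial algorithm for every fixed rational $\theta\in(0,1]$.

For arbitrary orders of selection, the restriction to one direction cannot be dropped. The following example is in the spirit of the long improving sequences known for threshold networks (see, e.g., [9]).

**Example.** By a *link of weight $w$* we mean an arc of cost zero with bounds $-w\le f\le w$. If all arcs are links and all prices are 0 or 1, then $-q(p)$ is the total weight of the links whose ends have different prices. A flip of one price that reduces this weight is a single node PAS or its mirror image, and it does not increase the total absolute deficit.

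Take a node $z$ with price 0, and levels $k=1,\dots,b$. Level $k$ has two leaders, each joined to two followers of its own by links of weight $7^k$. For $k<b$, each leader of level $k$ is also joined, by links of weight $3\cdot7^k$, to $z$ and to the four followers of level $k+1$. A follower then gains by adopting the price of its leader. A leader below level $b$ gains by adopting the majority price of these five neighbors.

Suppose that the leaders of a level have different prices. Call the level *resting* if all its followers agree with their leaders, and *excited* if all disagree. Let level $k$ be excited and all lower levels resting. Flip the followers of level $k$ in the order up, down, up, down. After the first flip the low leader of level $k-1$ can rise, and after the second the other leader can fall. Level $k-1$ is now excited, and we bring it and the lower levels to rest recursively. The third and fourth flips allow us to do the same again. Starting with level $b$ excited and the others resting, we obtain at least $2^b$ price changes on $6b+1$ nodes. Shifting the initial prices to zero gives costs in $\{-1,0,1\}$.

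## 4. Worst case behavior of the relaxation method

We now show that a positive threshold is needed even when prices only rise and the nodes are taken in a fixed order. The *cyclic* method passes repeatedly through a list of the nodes. It performs one iteration at each node that it finds with positive surplus, or with nonzero surplus in the two-sided version. In this section scanning is breadth-first, and the method starts with $p=0$ and with the balanced arcs at their lower bounds.

Our networks are rings in which the active arcs form a front. Each ascent step pushes the front forward and recreates, at the new position, almost all of the deficit of the old one. The arcs of the front store bits, and the breadth-first search computes with them.

**Definition 2.** A *ring circuit* consists of disjoint nonempty layers of gates $\Gamma_0,\dots,\Gamma_{R-1}$, where $R\ge3$ and layer indices are taken modulo $R$. Each gate of $\Gamma_{r+1}$ has a nonempty set of inputs in $\Gamma_r$, and each gate is an input of some gate. We are also given integer weights $w_\gamma\ge0$ for the gates, integers $\kappa_r\ge1$ for the layers, and a set $X_0\subseteq\Gamma_0$. The sets of *true* gates at later times follow the NAND rule

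$$X_{t+1}=\{\gamma\in\Gamma_{t+1}\mid\text{some input of }\gamma\text{ is not in }X_t\}.$$

The *value* of the circuit at time $t$ is

$$E_t=\kappa_r+|\Gamma_r|+\sum_{\gamma\in X_t}w_\gamma,\qquad r=t\bmod R.$$

### Constructing the network

Fix an integer $M>E_0$. For each layer $r$ there is a block $B_r$ of nodes. It consists of $s^r,h^r_0,\dots,h^r_7$ and, for each $\gamma\in\Gamma_r$, five nodes $\gamma_0,\dots,\gamma_4$. All lower bounds are zero, so the zero flow is feasible. The arcs are listed in Table 1.

**Table 1.** Arcs of the network, for each $r$ and each $\gamma\in\Gamma_r$.

| Type | Arcs | Upper bound |
|---|---|---|
| Narrow | the *clock arc* $(s^r,h^r_0)$ | $\kappa_r$ |
| Narrow | $(\gamma_1,\gamma_2)$ | $1$ |
| Narrow | $(\gamma_2,\gamma_3)$, $(\gamma_3,\gamma_4)$ | $1+w_\gamma$ |
| Wide | $(h^r_j,h^r_{j+1})$ for $0\le j\le6$, and $(h^r_7,s^{r+1})$ | $M$ |
| Wide | $(\gamma_0,\gamma_1)$, and $(\gamma_4,\gamma'_0)$ whenever $\gamma$ is an input of $\gamma'$ | $M$ |
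| Wide | the *probes* $(h^r_1,\gamma_2)$, $(h^r_5,\gamma_3)$, $(h^r_5,\gamma_4)$ | $M$ |

Let $r=t\bmod R$. A *front for time $t$* is a set $F$ consisting of the clock arc of $B_r$ and one narrow arc of each gate $\gamma\in\Gamma_r$. This arc is $(\gamma_1,\gamma_2)$ if $\gamma\notin X_t$, and either of the other two if $\gamma\in X_t$. The arcs of $F$ have disjoint ends, and their upper bounds add up to $E_t$.

The *rear* of $F$ consists of $s^r$ and, for each $\gamma\in\Gamma_r$, the nodes of the path $\gamma_0,\dots,\gamma_4$ up to and including the tail of its arc in $F$. A price vector *displays* $F$ if the tension is $1$ on $F$, $-1$ on the probes whose heads lie in the rear of $F$, and $0$ on all other arcs.

Choose a front $F_0$ for time 0. Give cost $-1$ to its arcs, cost $1$ to the probes into its rear, and cost $0$ to all other arcs. Then $p=0$ displays $F_0$. List the nodes block by block in the order $B_0,B_{R-1},B_{R-2},\dots,B_1$, with $h^r_0$ first in $B_r$ and the other nodes of the block in any order.

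**Proposition 5.** *Let $E_0>E_1>\dots>E_{\bar t}$ and $0\le\theta\le1/M$. Apply the cyclic relaxation method with threshold θ, one-sided or two-sided, to this network and list. Then its first $\bar t$ price changes are ascent steps, and after the $t$-th of them the prices display a front for time $t$.*

**Proof.** Call an arc *empty* or *full* if its flow is at the lower or the upper bound, respectively. With $r=t\bmod R$, say that the method is in *position $t$* if:

- the prices display a front $F$ for time $t$, and the arcs of $F$ are full;
- the clock arc of $B_{r-1}$ is empty or full, and all remaining arcs are empty;
- the next node to be visited is $h^r_0$.

The method starts in position 0. We show that from position $t<\bar t$ it reaches position $t+1$ with exactly one price change.

*(a) The iteration at $h^r_0$.* Let $P$ be the rear of $F$, and let $W=(B_r\setminus P)\cup B_{r+1}$. Since $R\ge3$, every balanced arc incident to $W$ is empty. The admissible edges out of nodes of $W$ are therefore just the balanced arcs, in their own direction. The heads of the arcs of $F$ lie in $W$ and have positive surpluses adding up to $E_t$. All other nodes of $W$ have zero surplus.

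Table 2 lists all nodes at distance at most 9 from $h^r_0$ in the admissible graph. They all lie in $W$. Indeed, the probes into $P$ are inactive, so an admissible path can leave $W$ only from $h^{r+1}_7$ or from a node $\gamma'_4$ with $\gamma'\in\Gamma_{r+1}$, and these nodes are at distance at least 9.

**Table 2.** Distances from $h^r_0$.

| Nodes | Distances |
|---|---|
| $h^r_0,\dots,h^r_7,\ s^{r+1},\ h^{r+1}_0$ | $0,\dots,7,\ 8,\ 9$ |
| $\gamma_2,\gamma_3,\gamma_4$ for $\gamma\in\Gamma_r\setminus X_t$ | $2,3,4$ |
| $\gamma_4$, and $\gamma_3$ if it is not in $P$, for $\gamma\in X_t$ | $6$ |
| $\gamma'_0,\dots,\gamma'_4$ for $\gamma'\in X_{t+1}$ | $5,6,7,8,9$ |
| $\gamma'_0,\gamma'_1,\gamma'_2$ for $\gamma'\in\Gamma_{r+1}\setminus X_{t+1}$ | $7,8,9$ |

The last two rows express the NAND rule: a gate is reached two units earlier exactly when one of its inputs is false.

Let $Q$ consist of $s^{r+1}$ and the nodes $\gamma'_1$ with $\gamma'\in\Gamma_{r+1}\setminus X_{t+1}$. Each node of $Q$ is at distance 8, and can be reached from $h^r_0$ along balanced wide arcs. So if $h^r_0\in S\subseteq W$ and $Q\not\subseteq S$, then a balanced wide arc leaves $S$, and

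$$C(S)\le E_t-M<0.$$

In particular no single node PAS is possible at $h^r_0$. No single node FAS is possible either, since the only admissible edge out of $h^r_0$ leads to $h^r_1$. The ascent step procedure is therefore applied. Until all of $Q$ is scanned, it scans only nodes at distance at most 8 and labels only nodes of $W$. Hence it does not stop before that moment.

When the last node of $Q$ is scanned, $S$ consists of the nodes at distance at most 7, the set $Q$, and possibly some nodes $\gamma'_3$ with $\gamma'\in X_{t+1}$. That is,

$$S=(B_r\setminus P)\cup P',$$

where $P'$ is the rear of a front $F'$ for time $t+1$. The arcs leaving $S$ are the probes into $P$, which are inactive, and the arcs of $F'$, which are balanced. The arcs entering $S$ are those of $F$, which are active, and the probes into $P'$, which are balanced. Consequently

$$C(S)=E_t-E_{t+1}\ge1,\qquad D(S)=E_{t+1}<M,$$

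and (9) holds. Step 4 fills the arcs of $F'$ and raises the prices in $S$ by $\delta=1$. The arcs of $F$ and the probes into $P$ become balanced. The arcs of $F'$ get tension $1$, and the probes into $P'$ get tension $-1$. Thus the new prices display $F'$.

*(b) The rest of the pass.* The method now goes through the rest of $B_r$, and through every other block except $B_{r+1}$, before it arrives at $h^{r+1}_0$. All arcs incident to these blocks are balanced. Their only nodes with nonzero surplus are the ends of the full arcs, each of which belongs to $F$ or is the clock arc of $B_{r-1}$.

Let $(u,v)$ be such a full arc, so that $g_v=-g_u=c_{uv}$. Any other neighbor of $u$ or $v$ either belongs to the same gate or is incident to wide arcs only. In both cases its surplus is zero. Moreover $v$ has an empty outgoing arc, and $u$ has an empty incoming arc. Hence $C(\{v\})<0$, so no single node PAS is possible at $v$, and its mirror image is likewise impossible at $u$. An iteration at either node is therefore a single node FAS, which empties $(u,v)$ and changes nothing else.

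The head of each of these full arcs is visited, with the exception of $h^r_0$. So when the method arrives at $h^{r+1}_0$, all of them are empty except possibly the clock arc of $B_r$. This is position $t+1$. □

### Counting

**Proposition 6.** *For every $b\ge2$ there are a network and a list of its nodes with the following properties. The network has $O(b)$ nodes, costs in $\{-1,0,1\}$, and $U=2^{b+2}+O(b)$. For every threshold $0\le\theta\le1/U$, the cyclic relaxation method with breadth-first scanning, one-sided or two-sided, makes at least $2^{b+2}-1$ ascent steps on it.*

**Proof.** We build a ring circuit with four layers that subtracts one from a number $y=\sum_{k=0}^{b-1}y_k2^k$ in each round. For $k\ge1$ let $o_k$ be the disjunction of $y_0,\dots,y_{k-1}$. Bit 0 of $y-1$ is $\neg y_0$, and bit $k\ge1$ is true exactly when $y_k=o_k$.

Every layer contains gates named $y_k$ and $\neg y_k$ for all $k$. The inputs and the further gates are as follows.

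- In layers 1, 2 and 3, gate $y_k$ has the single input $\neg y_k$, and gate $\neg y_k$ has the single input $y_k$.
- For $k\ge1$, layers 1 and 2 contain a gate $o_k$ with inputs $\neg y_0,\dots,\neg y_{k-1}$. Layer 2 also contains a gate $\neg o_k$ with the single input $o_k$.
- For $k\ge1$, layer 3 contains four gates with the input pairs $\{y_k,o_k\}$, $\{\neg y_k,\neg o_k\}$, $\{y_k,\neg o_k\}$ and $\{\neg y_k,o_k\}$. The first two are the inputs of gate $y_k$ of layer 0, and the last two are the inputs of gate $\neg y_k$ of layer 0.
- In layer 0, gate $y_0$ has the single input $y_0$, and gate $\neg y_0$ has the single input $\neg y_0$.
- Each layer has one more gate, whose inputs are all the gates of the preceding layer. It serves only to make every gate an input.

Choose $X_0$ to represent $y=2^b-1$. At time $t=4j+r$, with $0\le j<2^b$ and $0\le r\le3$, the gates $y_k$ of layer $r$ then represent $2^b-1-j$.

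Give every gate named $y_k$ the weight $2^{k+2}$, and all other gates the weight zero. Put $K=4+\max_r|\Gamma_r|=O(b)$ and $\kappa_r=K-r-|\Gamma_r|$. Then

$$E_t=K+2^{b+2}-4-t\qquad\text{for }0\le t\le2^{b+2}-1.$$

Apply Proposition 5 with $M=K+2^{b+2}$, which is then the value of $U$. □

For $\theta=0$, this shows that the method of [3] can make $2^{\Omega(n)}$ ascent steps with $A=1$. On these networks *the elementary bound $mAU$ is attained up to a factor $O(\log^2U)$*, whereas the classical primal-dual method needs only $O(\log^2U)$ price changes.

For small positive θ, take the largest $b$ for which $U\le1/\theta$. The one-sided method then makes $\Omega(1/\theta)$ ascent steps, while (5) allows $O(\theta^{-1}\log^3(1/\theta))$. So *the factor $1/\theta$ in (5) cannot be replaced by a smaller power of $1/\theta$*, even at the cost of a larger polynomial in $n$, $m$ and $A$.

Disser and Skutella [6] and Fearnley and Savani [8] showed that the trajectory of the simplex method is hard to predict, the latter by simulating iterated circuits. Proposition 5 yields a result of the same type with costs in $\{-1,0,1\}$.

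**Proposition 7.** *Given a network with costs in $\{-1,0,1\}$, a list of its nodes and two arcs, it is PSPACE-hard to decide whether the cyclic relaxation method with breadth-first scanning and $\theta=0$ ever makes one of the two arcs active. This holds for both the one-sided and the two-sided method.*

**Proof.** Given a Boolean circuit $\Phi:\{0,1\}^b\to\{0,1\}^b$ and a vector $v$, it is PSPACE-hard to decide whether one of the iterates $\Phi^j(v)$, $0\le j<2^b$, has first bit 1. To see this, let $\Phi$ be the successor map on the configurations of a machine with polynomially bounded space, and let the first bit record acceptance.

A Boolean value and its complement can be passed from layer to layer by gates with one input. The NAND of such values, together with its complement, can be formed in two layers, as was done for $o_k$ above. We can therefore build in polynomial time a ring circuit that maps $(y,v)$ to $(y-1,\Phi(v))$ in each round and carries the bits $y_k$ of the current $y$ in all of its $R$ layers. Start it with $y=2^b-1$. Let $\alpha$ be the gate of layer 0 that holds the first bit of $v$.

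Put $K=1+\max_r|\Gamma_r|$ and $\kappa_r=K-|\Gamma_r|+(R-1-r)(K+1)$. Give the gates $y_k$ the weight $R(K+1)2^k$, give $\alpha$ the weight $K$, and give all other gates the weight zero. With $\bar t=R2^b-1$ we have, for $0\le t\le\bar t$,

$$E_t=K+(K+1)(\bar t-t)+\begin{cases}K&\text{if }\alpha\in X_t,\\0&\text{otherwise.}\end{cases}$$

This sequence decreases strictly, and $E_{\bar t}=K$. By Proposition 5, one of the arcs $(\alpha_2,\alpha_3)$, $(\alpha_3,\alpha_4)$ is active at some time up to the completion of the $\bar t$-th price change exactly when one of the iterates has first bit 1.

Since all lower bounds are zero, $-q(p)$ is the sum of $\tau_{ij}c_{ij}$ over the active arcs. This sum equals $K$ after the $\bar t$-th price change, and the method never increases it. Both arcs have upper bound $K+1$, so neither can be active later. □

Propositions 5–7 concern the iteration as specified in [3], with cyclic selection and breadth-first scanning. We do not know whether the lower bound extends to every rule for selecting nodes. For the one-sided method with a fixed positive threshold, the bound of Proposition 4 holds under all such rules.
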